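# Maximum likelihood factor analysis with a fixed number of samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a factor model with $m$ latent variables in which the number $p$ of observed variables grows and the sample size $n$ does not. The error variances cannot be estimated consistently in this situation. Goeman and Van Houwelingen therefore set maximum likelihood factor analysis aside and use principal components with weights chosen in advance.

This paper asks what happens if the likelihood is maximized anyway, with no constraint on the error variances beyond nonnegativity. For independent normal errors we show that the fitted factor space is consistent whenever $n>m$. Its finer behaviour depends on $d=n-m$. If $d=1$, exactly $m$ estimated variances are zero for every data set in general position. If $d=2$, some estimated variance is zero with probability tending to one. If $d\ge3$, the probability of such a Heywood case is asymptotic to an explicit constant times $p^{1-d/2}$.

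We also find the price of not knowing the error variances. Relative to principal components weighted by the true inverse variances, the asymptotic covariance is multiplied by $d/(d-2)$ if $d\ge3$ and by $\log p$ if $d=2$, whatever the parameters. The same factors apply to prediction.

## 1 Introduction

Data with thousands of variables and a few dozen samples are often summarized by a small number of latent variables. Goeman and Van Houwelingen (2006) analyse this situation by letting $p\to\infty$ with $n$ fixed. Their ideal is to weight the variables by the inverse of the error covariance matrix $\Psi$. They argue that $\Psi$ cannot be estimated, conclude that the traditional joint estimation of loadings and error variances is unavailable, and show that a fixed surrogate $\Theta$ for $\Psi^{-1}$ still recovers the latent variables.

A fixed surrogate can be inefficient, and its effect depends on the units of measurement. Maximum likelihood does not depend on the units. It is therefore natural to ask whether the traditional method really fails and, if it does not, how many samples it needs.

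There are two reasons for concern. The first is that each variable brings its own parameters but only $n$ observations. This is the incidental parameter problem of Neyman and Scott (1948). The second is that the maximum may be *improper*, meaning that an error variance is estimated as zero. A fitted factor then coincides with a single observed variable, and as $p$ grows there are ever more candidates for this role. Such Heywood cases have been studied mainly through diagnostics and simulation (Van Driel, 1978; Cooperman and Waller, 2022) and through penalties that exclude them (Sterzinger et al., 2025).

Much is known about factor analysis with $p>n$. Robertson and Symons (2007) treat the existence of the estimate, and Dai et al. (2020) its computation. Sundberg and Feldmann (2016) advocate the likelihood equations for such data and point out that factor scores gain precision as $p$ grows. Bai and Li (2012) obtain limit distributions when both $n$ and $p$ tend to infinity and the estimated variances are confined to a compact subset of $(0,\infty)$. For fixed $n$ there is a theory of principal components (Jung and Marron, 2009; Bernstein et al., 2026). We know of no fixed-$n$ limit theory for the unrestricted maximum likelihood estimate, or for the probability that it is improper. This paper provides both.

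Section 2 describes the model and Section 3 reduces the likelihood to a criterion of fixed dimension. Sections 4 to 6 give the results on estimation, improper solutions and prediction. The proofs are collected in Section 8.

## 2 The model

The columns of the $n\times p$ data matrix $X$ are
$$x_j=F\alpha_j+\psi_j^{1/2}e_j,\qquad j=1,\dots,p,\tag{1}$$
where $\psi_j>0$ and the $e_j$ are independent $N(0,I_n)$ vectors. We condition on the $n\times m$ matrix $F$ of latent variables. It has known rank $m\ge1$, and $d=n-m\ge1$. The means are taken to be zero. If they are estimated, the results apply to the centred data with $n-1$ in place of $n$.

Put $\mu_j=(F'F)^{1/2}\alpha_j/\psi_j^{1/2}$. We make two assumptions.

1. The vectors $\mu_j$ are bounded.
2. Their empirical distribution converges to a distribution $\nu$ for which $G=\int\mu\mu'\,d\nu$ is positive definite.

We write $\Omega=G+I$. The variances $\psi_j$ themselves need not be bounded.

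A *maximum likelihood estimate* $(\hat A,\hat\Psi)$ minimizes the usual discrepancy
$$D(A,\Psi)=\log\det\Sigma+n^{-1}\operatorname{tr}(X\Sigma^{-1}X'),\qquad \Sigma=A'A+\Psi,$$
over $m\times p$ matrices $A$ and diagonal $\Psi\ge0$ with $\Sigma$ nonsingular. It is *proper* if all $\hat\psi_j$ are positive. Its factor scores are $\hat F=X\hat\Sigma^{-1}\hat A'$. If there are several minimizers, our results hold for any measurable choice.

Only the column span of $F$ is identified. Let $U_0=F(F'F)^{-1/2}$ and let $(U_0,U_1)$ be orthogonal. Every $m$-dimensional space close to the span of $F$ is the span of $U_0+U_1W$ for a unique $d\times m$ matrix $W$. We say that an estimated space has *inflation factor* $v_p$ if the rows of $(p/v_p)^{1/2}W$ converge jointly to independent $N(0,G^{-1}\Omega G^{-1})$ vectors.

Weighted principal components provide the benchmark. Let $\Theta$ be diagonal with entries $\theta_j\ge0$, and let $t_j=\theta_j\psi_j$ be bounded. Suppose that $(t_j,\mu_j)$ has a limiting empirical distribution under which $t$ and $\mu$ are independent and $\mathrm Et>0$. In the basis $(U_0,U_1)$, the matrix $S=p^{-1}X\Theta X'$ tends to $\mathrm E(t)\operatorname{diag}(\Omega,I)$, and the rows of $p^{1/2}S_{21}$ tend to independent $N(0,\mathrm E(t^2)\Omega)$ vectors. The leading eigenspace satisfies $S_{21}+S_{22}W=W(S_{11}+S_{12}W)$, so its inflation factor is
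$$\mathrm E(t^2)/(\mathrm Et)^2.\tag{2}$$
In particular, the weighting $\Theta=\Psi^{-1}$ has inflation factor one.

## 3 A dual likelihood

The number of arguments of $D$ grows with $p$, but they can all be exchanged for one $n\times n$ matrix. Let
$$\mathcal R=\{R:\ 0\prec R\preceq I_n,\ \operatorname{rank}(I-R)\le m\},\qquad L(R)=\sum_{j=1}^p\log(x_j'Rx_j)-\log\det R.$$
We say that $X$ is in *general position* if $p>n$ and any $n$ columns are linearly independent. For $p>n$ this holds almost surely under (1).

**Theorem 1** *Let $X$ be in general position. A maximum likelihood estimate exists. For any such estimate, $\hat R=I-n^{-1}\hat F\hat F'$ is the limit of a minimizing sequence for $L$ in $\mathcal R$, and $n\hat\psi_j=x_j'\hat Rx_j$ for all $j$. If the estimate is proper, $\hat R$ belongs to $\mathcal R$ and minimizes $L$.*

The existence statement is not new (Robertson and Symons, 2007), and is included because it follows from the same argument. The criterion $L$ has the form of the one behind the scatter estimator of Tyler (1987), applied to the columns of $X$. It differs in the constraint and in the coefficient of $\log\det R$, which for Tyler is $p/n$.

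For large $p$ the matrix $\hat R$ is nearly a projection. Maximum likelihood therefore behaves roughly like minimizing the sum of the *logarithms* of the distances from the columns to an $m$-dimensional space. Every column creates a singularity in this sum, and the term $-\log\det R$ keeps the criterion bounded below.

## 4 Estimation

Let $\delta(V)$ be the sine of the largest principal angle between a space $V$ and the span of $F$. Put $\delta_p=p^{-1/3}\log p$ if $d=1$ and $\delta_p=p^{-1/2}\log^2p$ if $d\ge2$.

**Theorem 2** *With probability $1-O(p^{-n})$, the span $\hat V$ of $\hat F$ has dimension $m$ and $\delta(\hat V)\le2\delta_p$.*

One sample more than the number of latent variables is thus enough for consistency. By Theorems 1 and 2, $n\hat\psi_j/\psi_j$ tends to a $\chi^2_d$ variable for each $j$. The estimated weights remain noisy, and the next theorem says what this noise costs.

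**Theorem 3** *The space $\hat V$ has inflation factor $d/(d-2)$ if $d\ge3$, and inflation factor $\log p$ if $d=2$.*

A factor of the form $d/(d-2)$ occurs in Neyman and Scott's (1948) example of a common mean with unequal variances. Theorem 3 shows that it also governs the global maximum of the factor analysis likelihood. In the setting of (2), maximum likelihood beats a fixed surrogate exactly when the squared coefficient of variation of $\theta_j\psi_j$ exceeds $2/(d-2)$.

## 5 Improper solutions

For $d\ge3$ and nonzero $a\in\mathbb R^m$, put $\gamma=d\,a'G^{-1}a$, $\omega=(d-2)\,a'\Omega^{-1}a$ and
$$\rho(a)=\inf_{t>0,\ c>0}\ \frac{t^2+\gamma\{c/\omega+\log(1+t^2/c)\}}{2t}.\tag{3}$$
This function is positive, continuous and homogeneous of degree one. It is at most $\gamma/\omega^{1/2}$, with equality if $\gamma\le2\omega$.

**Theorem 4**

*(a) If $d=1$ and $X$ is any matrix in general position, every maximum likelihood estimate has exactly $m$ zero variances.*

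*(b) If $d=2$, the estimate is improper with probability tending to one.*

*(c) If $d\ge3$,*
$$\lim_{p\to\infty}p^{d/2-1}\,\mathrm P(\text{the estimate is improper})=\frac{\mathrm E\{\rho(\mu+e)^d\}}{2^{d/2}\,\Gamma(d/2+1)},$$
*where $\mu\sim\nu$ and $e\sim N(0,I_m)$ are independent.*

The estimate is therefore proper with probability tending to one if and only if $n\ge m+3$. This threshold does not depend on the loadings or the variances. For $d=1$ the fitted factors span exactly $m$ of the observed variables, and yet they are consistent.

The threshold has a geometric explanation. Away from the origin, the Laplacian of $\log|r|$ on $\mathbb R^d$ is $(d-2)/|r|^2$. Only for $d\ge3$ can a sum of such functions have a strict minimum away from its singularities. A variable then captures the solution only if it happens to lie within order $p^{-1/2}$ of the space fitted to the other variables. This has probability of order $p^{-d/2}$ for each variable, and (3) gives the exact radius of capture.

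## 6 Prediction

Suppose that an outcome vector $y$, independent of the errors in (1), is observed for the first $n-1$ samples, and that the outcome of the last sample is to be predicted. We fit the factor model to all $n$ rows of $X$, regress $y$ on the first $n-1$ rows of $\hat F$, and evaluate the fit at the last row. Call the result $\hat y$. Let $\tilde y$ be the oracle prediction that uses $F$ in the same way, and let $\hat y_\Psi$ use principal components weighted by the true $\Psi^{-1}$.

If the first $n-1$ rows of $F$ have rank $m$, the prediction is a smooth function of $W$ near zero. By the delta method, $p^{1/2}(\hat y_\Psi-\tilde y)$ has a limit $N(0,s^2)$ given $F$ and $y$. The same argument applied to Theorems 2 and 3 gives the following.

**Corollary** *Under this rank condition, and given $F$ and $y$, we have $\hat y\to\tilde y$ in probability for every $d\ge1$. For $d\ge2$, $(p/v_p)^{1/2}(\hat y-\tilde y)$ tends to $N(0,s^2)$, where $v_p$ is the inflation factor of Theorem 3.*

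The simulations of Goeman and Van Houwelingen have 20 training samples and 10 latent variables. With the new sample included this gives $d=11$. Estimating all their 23,862 error variances then multiplies the asymptotic variance around the oracle prediction by only $11/9$.

## 7 Discussion

Although $\Psi$ cannot be estimated from a fixed number of samples, traditional factor analysis can still be used. It is consistent with $m+1$ samples and asymptotically normal with $m+2$. With $m+3$ it is also proper with probability tending to one, and it converges at the rate $p^{-1/2}$.

Our model is narrower than that of Goeman and Van Houwelingen, who allow correlated errors and unknown $m$. The results concern the global maximum, and we do not prove that a particular algorithm finds it. For $d=1$ we have only an upper bound on the rate, and the limit distribution remains open.

## 8 Proofs of the theorems

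We write $|\cdot|$ for the Euclidean or Frobenius norm and $\ell=\log p$. The letters $K$ and $\kappa$ denote large and small positive constants, which may change from line to line. Further, $G_p=p^{-1}\sum\mu_j\mu_j'$ and $\Omega_p=G_p+I$.

Rescaling the columns of $X$ changes neither $\hat F$ nor the set of zero variances. Under (1) we may therefore take all $\psi_j=1$. In the basis $(U_0,U_1)$ we then have $x_j=(a_j,z_j)$, with independent $a_j\sim N(\mu_j,I_m)$ and $z_j\sim N(0,I_d)$.

### Theorem 1

**Proof:** We use the double minimization that underlies the EM algorithm (Neal and Hinton, 1998). For $\Psi\succ0$, an $n\times m$ matrix $M$ and an $m\times m$ matrix $T\succ0$, put $H=M'M+T$ and
$$D^*=\sum_j\Big\{\log\psi_j+\frac{|x_j-M\alpha_j|^2+\alpha_j'T\alpha_j}{n\psi_j}\Big\}+\operatorname{tr}(H/n)-\log\det(T/n)-m.$$
The minimum over $(M,T)$ is $D(A,\Psi)$. It is attained at $M=X\Sigma^{-1}A'$ and $T=n(I+A\Psi^{-1}A')^{-1}$.

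The matrix $R=I-MH^{-1}M'$ belongs to $\mathcal R$ and has determinant $\det T/\det H$. Let $\varphi(B)=\operatorname{tr}(B-I)-\log\det B\ge0$. Completing the square in $\alpha_j$ gives
$$D^*=L(R)+p(1-\log n)+\varphi\Big(\frac Hn\Big)+\sum_j\varphi\Big(\frac{x_j'Rx_j}{n\psi_j}\Big)+\sum_j\frac{|H^{1/2}(\alpha_j-H^{-1}M'x_j)|^2}{n\psi_j}.\tag{4}$$
Every $R\in\mathcal R$ arises with $H=nI$. The last three terms then vanish for $A=M'X/n$ and $\psi_j=x_j'Rx_j/n$. Hence $\inf D=\inf L+p(1-\log n)$.

Make these choices along a minimizing sequence for $L$. The matrices $M$ are bounded, so we may pass to a limit, in which
$$n\Sigma=X'(I-R)X+\operatorname{diag}(X'RX).$$
If $u'\Sigma u=0$, then $u$ is supported on the columns in the kernel of $R$, of which there are at most $m$. Also $Xu=(I-R)Xu=0$, so $u=0$. The limit is thus nonsingular, and it minimizes $D$.

Given any minimizer, apply (4) to $(\hat A,\hat\Psi+\epsilon I)$ with the optimal $M$ and $T$, and let $\epsilon\downarrow0$. Then $M\to\hat F$, $L(R)\to\inf L$, and the nonnegative terms in (4) tend to zero. So $H\to nI$, $R\to\hat R$ and $x_j'\hat Rx_j=n\hat\psi_j$. For a proper estimate we can take $\epsilon=0$. $\square$

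### Theorem 2

**Lemma 1** *Let $0<\delta\le1$ and $i\in\{1,2\}$. Let $\xi_1,\dots,\xi_M$ be independent, with $\mathrm P(|\xi_j|>s)\le K\{\delta/(e^{s/2}-1)\}^i$ for all $s>0$. Put $v=\delta$ if $i=1$ and $v=\delta^2\log(e/\delta)$ if $i=2$. For each $\kappa>0$ there is a $\kappa'>0$, depending only on $K$ and $\kappa$, such that*
$$\mathrm P\Big\{\sum(\xi_j-\mathrm E\xi_j)<-\kappa M\delta^2\Big\}\le\exp(-\kappa'M\delta^4/v).$$

**Proof:** Integrate the tail bound, truncated at one, separately over $s\le1$ and $s>1$. This gives $\mathrm E|\xi_j|^k\le k!K^kv$ for $k\ge2$. Now use Bernstein's inequality and $v\ge\delta^2$. $\square$

We verify the tail condition through the following implication for $u_1,u_2>0$:
$$|\log u_1^2-\log u_2^2|>s\quad\Longrightarrow\quad\min(u_1,u_2)<|u_1-u_2|/(e^{s/2}-1).\tag{5}$$

**Proof of Theorem 2:** For $R\in\mathcal R$, let $V$ be an $m$-dimensional space containing the range of $I-R$.

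We first bound the eigenvalues of $\hat R$. By Hoeffding's inequality, $\sum x_jx_j'/|x_j|^2\succeq\kappa pI$ except with exponentially small probability. If $c$ is an eigenvalue of $R$ on $V$, replacing it by $(1-t)c$ changes $L$ by at most $-t\kappa pc-\log(1-t)$. Pass to the limit along the minimizing sequence of Theorem 1, and then let $t\downarrow0$. It follows that $\hat R$ has $m$ eigenvalues of at most $K/p$. In particular $\hat F$ has rank $m$.

Next fix $V$, and put $\delta=\delta(V)$ and $\xi_j(V)=\log\operatorname{dist}^2(x_j,V)-\log|z_j|^2$. The squared distance is noncentral $\chi_d^2$. The noncentralities are bounded, and their sum is at least $\kappa p\delta^2$. By the Poisson mixture representation, the expected logarithm of such a variable has a continuous positive derivative in the noncentrality. Hence $\sum\mathrm E\xi_j(V)\ge\kappa p\delta^2$.

The direction of $x_j$ has a bounded density, so $\mathrm P\{\operatorname{dist}(x_j,V)\le t|x_j|\}\le Kt^d$ for all $V$. Moreover, $\operatorname{dist}(x_j,V)$ and $|z_j|$ differ by at most $\delta|x_j|$. By (5), Lemma 1 applies with $i=\min(d,2)$. If $\delta(V)\ge\delta_p$, it gives
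$$\sum_j\xi_j(V)\ge\kappa p\delta_p^2\tag{6}$$
with probability at least $1-\exp(-\kappa\ell^3)$.

Let $b=2n+1$, and take a net of $m$-dimensional spaces with mesh $p^{-b-2}$ and $p^{O(1)}$ elements. With probability $1-O(p^{-n})$ the following all hold:

- Inequality (6) holds at every net point with $\delta(V)\ge\delta_p$.
- For all $j$, $|x_j|\le\ell$ and $|z_j|\ge p^{-b}$.
- Any $m+1$ columns have smallest singular value at least $p^{-b}$.

The last statement follows from a union bound, because a column lies within $t$ of the span of $m$ others with probability at most $Kt$.

Let $J$ index the $m$ columns closest to $V$. The others are at distance at least $\kappa p^{-b}$. The product of the $m$ smallest eigenvalues of $R$ is $\det R$. Hadamard's inequality and eigenvalue interlacing therefore give
$$\prod_{j\in J}x_j'Rx_j\ge\det(X_J'RX_J)\ge\det R\,\det(X_J'X_J).$$
For $j\notin J$ we use $x_j'Rx_j\ge\operatorname{dist}^2(x_j,V)$. If $V^*$ is the net point nearest to $V$, we obtain
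$$L(R)\ge\sum_j\log|z_j|^2+\sum_j\xi_j(V^*)-K\ell.$$
On the other hand, $R=\operatorname{diag}(p^{-2b-2}I_m,I_d)$ has $L(R)\le\sum\log|z_j|^2+K\ell$. Since $p\delta_p^2/\ell\to\infty$, every $R$ with $L(R)\le\inf L+1$ has $\delta(V^*)<\delta_p$. Theorem 1 completes the proof. $\square$

### Theorem 3

Let $d\ge2$, and let $\mathcal L$ be the event of probability $1-O(p^{-n})$ used in the preceding proof.

We introduce local coordinates. Let $N$ be the lower right $d\times d$ block of $R$, let $C/p$ be its Schur complement, and let $w=-p^{1/2}N^{-1}R_{21}$. With $\zeta_j=p^{1/2}z_j$,
$$p\,x_j'Rx_j=Q_j=r_j'Nr_j+c_j,\qquad r_j=\zeta_j-wa_j,\quad c_j=a_j'Ca_j.$$
If $0\prec C\prec pI$, the upper left block $pC^{-1}-I$ of $R^{-1}-I$ is positive definite. Then $R\in\mathcal R$ if and only if the Schur complement of this block vanishes, that is,
$$N^{-1}=I+w(pI-C)^{-1}w'.$$
The range of $I-R$ corresponds to $W=p^{-1/2}w(I-C/p)^{-1}$. After dropping an additive constant,
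$$L(w,C)=\sum_j\log Q_j-\log\det C-\log\det N.$$

Let $\mathcal B=\{|w|\le\ell^3,\ 0\prec C\preceq\ell I\}$. On this set,
$$N=I-ww'/p+O(\ell^{12}/p^2),\tag{7}$$
and the first two derivatives of the remainder obey the same bound. On $\mathcal L$, the coordinates of $\hat R$ satisfy $|\hat w|\le K\ell^2$ and $0\preceq\hat C\preceq KI$. For the second bound, evaluate the quadratic form $\hat R$ on $\hat V$. Thus $(\hat w,\hat C)$ is the limit of a minimizing sequence in $\mathcal B$. If the estimate is proper, it is an interior minimizer.

**Lemma 2** *Let $d\ge3$, $\Xi=\sum\zeta_ja_j'/|\zeta_j|^2$ and $w_0=d\,\Xi G_p^{-1}$. With probability $1-O(p^{-1/8})$ we have $|w_0|\le\ell^2$, all $Q_j$ are positive on the closure of $\mathcal B$, and*
$$\sum_j\log Q_j-\log\det N=\mathrm{const}+\frac1d\operatorname{tr}\{(w-w_0)G_p(w-w_0)'\}+\frac{\operatorname{tr}(\Omega_pC)}{d-2}+o(1).$$
*The remainder and its gradient are $o(1)$ uniformly on $\mathcal B$. The same holds, uniformly in $k$, if column $k$ is omitted from both sums.*

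**Proof:** Put $u_j=z_j/|z_j|$, $b_j=a_j/|\zeta_j|$ and $h_j=|x_j|/|\zeta_j|\ge p^{-1/2}$. Since $d\ge3$, we have $\mathrm E\sum h_j^{5/2}\le Kp^{-1/4}$. With the stated probability, therefore, $\max h_j\le p^{-1/20}$ and $\sum h_j^3\le p^{-1/8}$. Taylor expansion and (7) give
$$\log\frac{Q_j}{|\zeta_j|^2}=-2u_j'wb_j+b_j'w'wb_j-2(u_j'wb_j)^2-\frac{u_j'ww'u_j}{p}+b_j'Cb_j+O(\ell^9h_j^3).$$
This also holds for complex arguments with $|w|\le2\ell^3$ and $|C|\le2m\ell$. Cauchy's estimate therefore bounds the gradient of the remainder. The term $\log\det N$ is negligible by (7).

The first terms sum to $-2\operatorname{tr}(w'\Xi)$. The vector $u_j$ is uniform on the sphere and independent of $b_j$, and $\mathrm E\sum b_jb_j'=\Omega_p/(d-2)$. The expected sum of the next four terms is thus
$$\frac{1-2/d}{d-2}\operatorname{tr}(w\Omega_pw')-\frac{|w|^2}d+\frac{\operatorname{tr}(\Omega_pC)}{d-2}=\frac{\operatorname{tr}(wG_pw')}d+\frac{\operatorname{tr}(\Omega_pC)}{d-2}.$$
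The coefficients of their sum are averages of independent variables with bounded moments of order $5/4$. For independent centred $Z_j$ and $1\le q\le2$ one has $\mathrm E|\sum Z_j|^q\le2\sum\mathrm E|Z_j|^q$ (Von Bahr and Esseen, 1965). The coefficients are therefore within $p^{-1/10}$ of their means with probability $1-O(p^{-1/8})$.

The summands of $\Xi$ are symmetric and have bounded total variance. Bernstein's inequality, applied to the summands truncated at $h_j\le1$, gives $|w_0|\le\ell^2$ with the required probability. Finally, omitting one column changes the expected coefficients by $O(1/p)$. $\square$

**Proof of Theorem 3 for $d\ge3$:** By Lemma 2, $L$ is uniformly close to a quadratic in $w-w_0$ plus a function of $C$. Hence $\hat w=w_0+o_P(1)$. By Lyapunov's theorem, the rows of $\Xi$ tend to independent normal vectors with covariance $\Omega/\{d(d-2)\}$. The rows of $w_0$ thus have limiting covariance $\{d/(d-2)\}G^{-1}\Omega G^{-1}$. $\square$

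For $d=2$ there are singularities at the scale of the estimation error, and this expansion fails. Whenever $d=2$, we rescale column $j$ by $1/|a_j|$ and keep the notation, so that $|a_j|=1$. Let $\phi_m$ be the standard normal density. The pair $(a_j,\zeta_j)$ then has density
$$\frac1{2\pi p}\int_0^\infty t^{m+1}\phi_m(ta-\mu_j)\,e^{-t^2|\zeta|^2/2p}\,dt=\frac{g_j(a)}{2\pi p}\{1+O(|\zeta|^2/p)\}.\tag{8}$$
Here $g_j$ is bounded above and away from zero, and $\int aa'g_j(a)\,da=\mu_j\mu_j'+I$. The density is at most $K/p$ and is rotation invariant in $\zeta$.

Call column $j$ *near* if $|\zeta_j|\le\ell^{10}$, and *far* otherwise. For $d=2$ we put
$$\lambda=\log\ell,\qquad\Xi=\sum_{\rm far}\zeta_ja_j'/|\zeta_j|^2,\qquad w_0=2\,\Xi G_p^{-1}.$$

**Lemma 3** *Let $d=2$. The rows of $\ell^{-1/2}w_0$ tend to independent $N(0,G^{-1}\Omega G^{-1})$ vectors. With probability tending to one, the following hold uniformly on $\mathcal B$.*

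*(i) $\ell^{-20}\sum_{\rm near}a_ja_j'=\Omega_p/2+O(\ell^{-9})$. In particular, the number of near columns is of exact order $\ell^{20}$.*

*(ii) $\sum_{\rm far}a_ja_j'/|\zeta_j|^2=(\ell/2)\{\Omega+o(1)\}$ and $\sum_{\rm far}|\zeta_j|^{-3}=o(\ell^{-9})$.*

*(iii) $\sum_{\rm far}\log|r_j|^2=\mathrm{const}-2\operatorname{tr}(w'\Xi)+o(1)$.*

*(iv) $p^{-1}\sum_jr_jr_j'/Q_j=I/2+O(p^{-1/5})$. The same holds with $|r_j|^2+c_j$ or $|r_j|^2$ in place of $Q_j$, reading $0/0$ as $0$.*

**Proof:** By (8), the sum in (i) has mean $\ell^{20}\Omega_p/2+o(1)$ and variance $O(\ell^{20})$. The first sum in (ii) has mean $\ell\Omega_p/2+O(\lambda)$ and variance $O(\ell^{-20})$. The second has mean $O(\ell^{-10})$. This proves (i) and (ii). The summands of $\Xi$ are bounded and centred, and the rows of $\Xi$ are uncorrelated with covariance $\ell\Omega_p/4+O(\lambda)$. This gives the limit law.

For (iii), identify $\mathbb R^2$ with $\mathbb C$, so that
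$$\log|r_j|^2=\log|\zeta_j|^2-2\operatorname{Re}\sum_{k\ge1}(wa_j/\zeta_j)^k/k.$$
The matrix $\sum_{\rm far}a_ja_j'/\zeta_j^2$ has mean zero and variance $O(\ell^{-20})$, so the terms with $k=2$ contribute $O_P(\ell^{-4})$. Those with $k\ge3$ contribute $o(1)$ by (ii).

For (iv), only $O_P(p^{1/2})$ columns have $|\zeta_j|\le p^{1/4}$, and their terms are bounded. Every other term is $\zeta_j\zeta_j'/|\zeta_j|^2+O(\ell^3p^{-1/4})$. The directions of the $\zeta_j$ are independent and uniform, which gives the result. $\square$

For a set $J$ of at most $m$ near columns, let $a_J$ be the matrix with columns $a_j$, $j\in J$, and define
$$U_J(w)=\sum_{j\notin J}\log|r_j|^2-\tfrac12|w|^2.$$
By (7) and (iv), $\sum_{j\notin J}\log(r_j'Nr_j)=U_J(w)+o(1)$. On $\mathcal B$ we also have $\prod_{j\in J}Q_j\ge\det(a_J'Ca_J)\ge\ell^{-m}\det C\det(a_J'a_J)$. Hence
$$L(w,C)\ge U_J(w)+\log\det(a_J'a_J)-K\lambda.\tag{9}$$
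Conversely, suppose that $|r_j|\ge1/\ell$ for all $j\notin J$. Then (i) and (ii) give
$$\sum_{j\notin J}|r_j|^{-2}\le\ell^{23},\qquad\text{and so}\qquad\inf L\le L(w,\ell^{-23}I)\le U_J(w)+K\lambda.\tag{10}$$

**Lemma 4** *Consider at most $M$ independent pairs $(a_j,\zeta_j)$. Let $a_j$ have density at most $K$ on the unit sphere of $\mathbb R^m$, and let $\zeta_j\in\mathbb R^2$ have conditional density at most one. Put $\theta=M^{-m-2}$. With probability $1-O(1/M)$, every $a_J$ with $|J|\le m$ has smallest singular value at least $\theta$, and no $w$ satisfies $|\zeta_j-wa_j|<\theta$ for $m+1$ indices.*

**Proof:** The probability that $a_j$ is within $t$ of the span of at most $m-1$ others is at most $Kt$. Given $m+1$ of the $a_j$, choose a unit vector $u$ with $\sum u_ja_j=0$. A $w$ as in the statement would force $|\sum u_j\zeta_j|\le K\theta$, which has conditional probability $O(\theta^2)$. Union bounds finish the proof. $\square$

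**Lemma 5** *If $d=2$, then $|\hat w-w_0|\le2\lambda^2$ with probability tending to one.*

**Proof:** Condition on the set of near indices and on the far columns. This fixes $w_0$, and we may assume $|w_0|\le\ell$. By (8), at a total variation cost of $O(\ell^{40}/p)$, we may take the near $a_j$ to have densities proportional to $g_j$ and the near $\zeta_j$ to be uniform on the disc of radius $\ell^{10}$, all independent.

For such a uniform $\zeta$ and any $u$ in the disc,
$$\mathrm E\log|\zeta-u|^2=\mathrm E\log|\zeta|^2+\ell^{-20}|u|^2.$$
By (i) and (iii), the mean of $U_\emptyset(w)-U_\emptyset(w_0)$ given also the $a_j$ is therefore
$$\tfrac12\operatorname{tr}\{(w-w_0)G_p(w-w_0)'\}+o(1).$$
By (5), Lemma 1 applies to the near terms with $i=2$ and $\delta=\ell^{-10}|w-w_0|$. If $|w-w_0|\ge\lambda^2$, it gives
$$U_\emptyset(w)\ge U_\emptyset(w_0)+\kappa\lambda^4\tag{11}$$
with probability at least $1-\exp(-\kappa\lambda^3)$. With probability tending to one, (11) thus holds at all such points of a net of $\{|w|\le\ell^3\}$ with mesh $\ell^{-b}$, for any fixed $b$.

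Apply Lemma 4 to the near columns with $M=\ell^{21}$. Given $(w,C)\in\mathcal B$, let $J$ consist of the $m$ near columns with the smallest $|r_j|$, and let $w^*$ be the nearest net point. The other near columns have $|r_j|\ge\ell^{-21(m+2)}$. For $b$ large enough, (9) and (iii) yield $L(w,C)\ge U_\emptyset(w^*)-K\lambda$.

With probability $1-O(\ell^{-2})$, all $|\zeta_j-w_0a_j|$ are at least $1/\ell$. Then (10) gives $\inf L\le U_\emptyset(w_0)+K\lambda$. By (11), every $(w,C)$ with $L(w,C)\le\inf L+1$ has $|w^*-w_0|<\lambda^2$. $\square$

**Proof of Theorem 3 for $d=2$:** Combine Lemmas 3 and 5, noting that $\lambda^2=o(\ell^{1/2})$. $\square$

### Theorem 4

**Proof of (a):** For $d=1$, the set $\mathcal R$ consists of all positive definite matrices with largest eigenvalue one. Suppose that there is a proper estimate, so that $\hat R$ minimizes $L$. Choose orthonormal coordinates in which $\hat R=\operatorname{diag}(C,1)$. Write the unit vector in the direction of $\hat R^{1/2}x_j$ as $(b_j,s_j)$, with $s_j$ a scalar.

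For $v\in\mathbb R^m$ and a symmetric matrix $Y$, define $R_t$ by
$$x'R_tx=(s-tv'b)^2+b'(I+tY)b,\qquad(b,s)=\hat R^{1/2}x.$$
Its last column is $(-tC^{1/2}v,1)$, so its largest eigenvalue is at least $(1+t^2v'Cv)^{1/2}$. For small $t$, division by that eigenvalue puts $R_t$ in $\mathcal R$. With $\eta_j=b_j'Yb_j-2s_jv'b_j$, minimality gives
$$0\le\sum_j\log\{1+t\eta_j+t^2(v'b_j)^2\}-\log\det(I+tY)-\frac{p-n}2\log(1+t^2v'Cv).$$
The first-order term must vanish, so $\sum b_jb_j'=I$. The second-order term then gives
$$\sum_j\eta_j^2<2|v|^2+|Y|^2\qquad\text{whenever }v\ne0.\tag{12}$$

No $s_k$ is zero. Otherwise $|b_k|=1$, all other $b_j$ would be orthogonal to $b_k$, and $p-1\ge n$ columns would lie in a hyperplane. We can therefore take a unit vector $v$ and set
$$\tau_j=-v'b_j/s_j,\qquad Y=\sum_j\tau_jb_jb_j'.$$
Then $\sum\tau_j^2s_j^2=1$ and $\sum\tau_j\eta_j=2+|Y|^2$. The $p\times p$ matrix $P$ with entries $b_j'b_k$ is a projection with diagonal entries $1-s_j^2$. Consequently,
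$$0\le|(I-P)\operatorname{diag}(\tau)(I-P)|^2=|\tau|^2-2\sum_j\tau_j^2(1-s_j^2)+|Y|^2=2+|Y|^2-|\tau|^2.$$
By the Cauchy–Schwarz inequality, $\sum\eta_j^2\ge(2+|Y|^2)^2/|\tau|^2\ge2+|Y|^2$. This contradicts (12), so some $\hat\psi_k$ is zero.

We now partial out variable $k$, as in Jöreskog (1967). When $\psi_k=0$, the likelihood splits into that of variable $k$ and that of an unrestricted regression on it, whose residuals follow a model with $m-1$ factors. Up to a common scale factor, the remaining estimates are therefore maximum likelihood estimates for the other columns projected on $x_k^\perp$. These columns are in general position in dimension $n-1$. Induction on $m$ gives $m$ zero variances. There cannot be more, because $\hat\Sigma$ is nonsingular. $\square$

**Proof of (b):** We continue in the setting of Lemma 5. Call a near column *close* if $|\zeta_j-w_0a_j|\le4\lambda^2$. The probability of this event does not depend on $a_j$, and the expected number of close columns is $O(\lambda^4)$. Given which columns are close, their $\zeta_j$ are uniform on discs of radius $4\lambda^2$. Lemma 4 therefore applies to them with $M=\lambda^5$ and $\theta=\lambda^{-5(m+2)}$.

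The expected sum of $|\zeta_j-w_0a_j|^{-3}$ over the remaining near columns is $O(\lambda^{-2})$. By Lemma 5 and (ii), with probability tending to one,
$$\sum_{j\text{ not close}}|r_j|^{-3}\le1\qquad\text{at }w=\hat w.\tag{13}$$

Suppose that all these events hold and that the estimate is proper. We evaluate everything at the interior minimizer $(\hat w,\hat C)$ and reach a contradiction in three steps.

*Step 1: some residual is very small.* Stationarity in $C$ and (7) give $\hat C^{-1}=\sum a_ja_j'/Q_j+o(1)$. By (ii), the far columns alone contribute at least $\kappa\ell I$. Hence all $c_j\le K/\ell$, and the Sherman–Morrison formula gives
$$1/c_k-1/Q_k\ge\kappa\ell\qquad\text{for every near }k.\tag{14}$$

Assume that all $|r_j|\ge\ell^{-1/5}$. With $B_j=r_jr_j'/(|r_j|^2+c_j)$ we have
$$\log Q_j=\log(|r_j|^2+c_j)+\log[1-\operatorname{tr}\{(I-N)B_j\}].$$
The derivatives of $B_j$ of order $i$ with respect to $w$ are $O(|r_j|^{-i})$. By (7), the Laplacian of $L$ in $w$ is therefore
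$$\sum_j\frac{4c_j}{(|r_j|^2+c_j)^2}-\frac{2m}p\sum_j\operatorname{tr}B_j+O\Big(\frac{\ell^7}p\sum_j|r_j|^{-1}\Big)+o(1).$$
The first term is at most $K\ell^{-1}(\lambda^5\ell^{4/5}+1)=o(1)$, by (13). The second tends to $-2m$, by (iv). The third is $o(1)$, by (10) and the Cauchy–Schwarz inequality. A negative Laplacian is impossible at a minimum, so $|r_k|<\ell^{-1/5}$ for some $k$. By (13), this column is close.

*Step 2: this column has a large gradient.* If $|r_k|^2\ge c_k$, then $Q_k\le2|r_k|^2$, so $|r_k|/Q_k\ge\ell^{1/5}/2$. Otherwise $Q_k\le2c_k$, and (14) gives $|r_k|^2\ge Q_k-c_k\ge\kappa\ell Q_k^2/2$. In both cases
$$|r_k|/Q_k\ge\kappa\ell^{1/5}.\tag{15}$$

*Step 3: the other columns cannot balance it.* Let $J=\{j:|r_j|<\theta\}$. This set contains $k$ and consists of at most $m$ close columns. Apply (9) at $\hat w$, and (10) at any $w$ with $|w-\hat w|\le\theta/2$. This gives $U_J(w)\ge U_J(\hat w)-K\lambda$. The function
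$$U_J(w)-U_J(\hat w)+\tfrac12|w-\hat w|^2+K\lambda$$
is thus nonnegative on this ball. It is also harmonic there, and equals $K\lambda$ at the centre. The gradient estimate for nonnegative harmonic functions yields $|\nabla U_J(\hat w)|\le K\lambda/\theta$.

Stationarity in $w$, with (7) and (iv), gives
$$-2\sum_jNr_ja_j'/Q_j-\hat w=o(1).$$
For $j\notin J$, replacing $Nr_j/Q_j$ by $r_j/|r_j|^2$ causes an error $O(\ell^6p^{-1}|r_j|^{-1}+\ell^{-1}|r_j|^{-3})$. These errors sum to $o(1)$, by (10), (13) and the bound on the number of close columns. Hence
$$2\sum_{j\in J}Nr_ja_j'/Q_j=\nabla U_J(\hat w)+o(1).$$
The smallest singular value of $a_J$ is at least $\theta$, so $|r_k|/Q_k\le K\lambda/\theta^2$. This is a power of $\log\ell$, which contradicts (15) for large $p$. $\square$

**Proof of (c):** We first check the stated properties of $\rho$. Minimizing over $c$ in (3) gives
$$\rho(a)=\omega^{1/2}\inf_{t>0}\frac{t^2+(\gamma/\omega)\chi(t)}{2t},\qquad\chi(t)=\int_0^t\{(u^2+4)^{1/2}-u\}\,du.$$
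The infimum is a positive concave function of $\gamma/\omega$, and hence continuous. The other properties follow from this formula and from $2t-t^2/2\le\chi(t)\le2t$.

We return to the scaling $a_j\sim N(\mu_j,I)$. On $\mathcal L$, the equality $\hat\psi_k=0$ implies $\zeta_k=\hat wa_k$, and so $|\zeta_k|\le\ell^4$. The probability that two columns satisfy this inequality is $O(\ell^{8d}p^{2-d})=o(p^{1-d/2})$. It therefore suffices to prove, uniformly in $k$, that
$$p^{d/2}\,\mathrm P(\hat\psi_k=0)=\frac{\mathrm E\{\rho(a_k)^d\}}{2^{d/2}\Gamma(d/2+1)}+o(1),\tag{16}$$
and then to average over $k$ using assumptions 1 and 2.

Let $\mathcal G$ and $w_0$ be the event and the matrix of Lemma 2 with column $k$ omitted. Both are independent of $x_k$. We may work on $\mathcal L\cap\mathcal G$, because
$$\mathrm P(\mathcal L^c)+\mathrm P(\mathcal G^c,\ |\zeta_k|\le\ell^4)=o(p^{-d/2}).$$
Write $a=a_k$, $t=|r_k|$, $c=c_k$ and $\sigma=|\zeta_k-w_0a|$. For now define $\gamma$, $\omega$ and $\rho$ with $G_p$ and $\Omega_p$, which does not affect (16). Uniformly on $\mathcal B$,
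$$L=\mathrm{const}+\frac1d\operatorname{tr}\{(w-w_0)G_p(w-w_0)'\}+\frac{\operatorname{tr}(\Omega_pC)}{d-2}-\log\det C+\log(t^2+c)+o(1).$$

For fixed $t$, the minimum of the quadratic term is $(\sigma-t)^2/\gamma$. It is attained at distance $O(|\sigma-t|/|a|)$ from $w_0$. For fixed $c$, the minimum of the next two terms is $c/\omega-\log c$ plus a constant, as one sees by transforming $\Omega_p/(d-2)$ to the identity. Up to a constant and $o(1)$, the profile criterion is thus
$$f(t,c)=\frac{t^2-2\sigma t}\gamma+\frac c\omega+\log(1+t^2/c).$$

If $\hat\psi_k=0$, then $t\to0$ along the minimizing sequence, so that $\liminf f\ge0$. No point of $\mathcal B$ can then attain a value below $-o(1)$. This has two consequences.

First, $\hat\psi_k=0$ implies $\sigma\le K|a|$. Indeed, it implies $\sigma\le K\ell^2|a|$, so the point attaining $f(\omega^{1/2},\omega)$ lies in $\mathcal B$. That value is below $-1$ when $\sigma/|a|$ exceeds a constant. The density of $\zeta_k$ is at most $(2\pi p)^{-d/2}$, so $\sigma\le K|a|$ has probability at most $K|a|^dp^{-d/2}$ given $a$ and $w_0$. We may therefore restrict attention to $|w_0|\le T$ and $1/T\le|a|\le T$. The resulting error in (16) vanishes uniformly as $T\to\infty$.

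Second, fix $\epsilon>0$ and suppose $\rho(a)+\epsilon\le\sigma\le K|a|$. By (3) and compactness, $f$ takes a value bounded above by a negative constant at a bounded point $(w,C)$. Hence $\hat\psi_k>0$ for large $p$.

It remains to show that $\sigma\le\rho(a)-\epsilon$ forces $\hat\psi_k=0$. Suppose it does not. No other variance vanishes on $\mathcal G$, so $(\hat w,\hat C)$ is an interior minimizer. Comparison with $t=0$ and $c\downarrow0$ shows that $f(t,c)\le o(1)$ there. Since $f\ge2\epsilon t/\gamma$ by (3), and $f\ge c/\omega-2\sigma t/\gamma$, both $t$ and $c$ are $o(1)$.

By the gradient statement in Lemma 2 and (7), the stationarity equations are
$$d^{-1}(\hat w-w_0)G_p=Nr_ka'/Q_k+o(1),\qquad\hat C^{-1}=\frac{\Omega_p}{d-2}+\frac{aa'}{Q_k}+o(1).$$
Multiplying the first by $G_p^{-1}a$ gives $t/Q_k=\sigma/\gamma+o(1)$. The Sherman–Morrison formula turns the second into
$$\frac{r_k'Nr_k}{c\,Q_k}=\frac1c-\frac1{Q_k}=\frac1\omega+o(1).$$
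As $c=o(1)$, this implies $c/Q_k\to1$ and $t/Q_k=\omega^{-1/2}+o(1)$. Hence $\sigma=\gamma/\omega^{1/2}+o(1)\ge\rho(a)+o(1)$, a contradiction.

Apart from a shell of width $2\epsilon$, the event $\hat\psi_k=0$ is therefore the event that $\zeta_k$ lies in the ball with centre $w_0a$ and radius $\rho(a)$. This ball has volume $\pi^{d/2}\rho(a)^d/\Gamma(d/2+1)$, and the density of $\zeta_k$ on it is $(2\pi p)^{-d/2}\{1+o(1)\}$. Letting $p\to\infty$, then $\epsilon\to0$ and then $T\to\infty$ proves (16). $\square$
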